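# The Directions of Heavy-Tailed Noise Determine the Complexity of Clipped SGD in Weakly Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Convergence rates for SGD with gradient clipping (Clip-SGD) are usually expressed through the tail index $p$ of the noise. We show that in weakly convex optimization the exponent also depends on the directions of the noise, and we determine it. For a class that includes stable, Student and Pareto-tailed noises, Clip-SGD with the best constant step size and threshold has complexity $\Theta(\varepsilon^{-4-(2-p)/(\tau-2)})$. Here $\tau$ is an anisotropy index computed from the characteristic function. The theorem covers smooth clipping, hard clipping at a slightly randomized threshold, and, under a further tail condition, ordinary hard clipping. For Pareto tails, $\tau-p-1$ is the strength of the tail directions as a spherical design, so a single $p$ produces infinitely many exponents. We deduce that averaging two samples before clipping can be polynomially slower than using one. Finally, we construct a rule that enlarges some gradients and, given only $p$, has exponent arbitrarily close to $4$ for every centered $p$-stable noise, however skewed.

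## 1. Introduction

We study the problem

$$\min_{x\in\mathcal X}f(x),\tag{1}$$

where $\mathcal X\subseteq\mathbb R^d$ is closed and convex, $d\ge2$, and $f$ is $\rho$-weakly convex, meaning that $f+\rho\|\cdot\|^2/2$ is convex. At $x_t$ we observe $g_t=g(x_t)+\xi_t$. Here $g(x)\in\partial f(x)$, and the $\xi_t$ are independent with a common law $\mu$.

When the noise has a bounded $p$-th moment, Zhu et al. (2026) prove that Clip-SGD reaches $\varepsilon$-stationarity for (1) in $\mathcal O(\varepsilon^{-2p/(p-1)})$ steps. Their assumption concerns only the length of the noise. Their synthetic experiments, however, use two noises with very different geometry. One is rotation invariant, while the other has its outliers near the coordinate axes. To examine whether this matters, we work with the following class.

**Assumption 1.1** (Power-law noise). The law $\mu$ has no atoms, and for every $M>0$ its characteristic function satisfies

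$$\widehat\mu(\omega)=1+\sum_{s\in S,\ s\le M}\phi_s(\omega)+o(\|\omega\|^M)\qquad(\omega\to0).\tag{2}$$

The set $S$ is locally finite with $p:=\min S\in(1,2)$. Each $\phi_s$ is continuous and positively homogeneous of degree $s$, and $\operatorname{Re}\phi_p\not\equiv0$.

This class contains the nonzero centered $p$-stable laws, Student laws with $p$ degrees of freedom, and the Pareto-tailed laws of Section 4. It is closed under independent sums and finite mixtures. No symmetry is required.

*Q1: For a given power-law noise, what is the exact complexity of Clip-SGD, and which feature of the noise determines it?*

In practice, several samples are averaged before clipping. This preserves the tail index but changes the law of the noise.

*Q2: Can a fixed batch size change the complexity exponent?*

Clipping is also only one way to modify the length of a gradient.

*Q3: Can a different rescaling of a single sample remove the effect of the noise directions?*

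Our contributions are as follows.

1. We define an index $\tau$ from (2). When it is finite, we prove matching upper and lower bounds of order $\varepsilon^{-4-(2-p)/(\tau-2)}$ for each individual noise law (Theorem 4.2). For Pareto tails, $\tau=p+\ell$, where $\ell$ is the order of the first anisotropic moment of the tail directions (Corollary 4.3). This answers Q1.
2. We give noises whose exponent is arbitrarily close to $4$ for batch size one and equals $4+\frac{2-p}{2p-1}$ for every larger fixed batch size (Corollary 4.4). This answers Q2.
3. All rescaling profiles that never enlarge a gradient, as defined in Section 3, have the same exponent. A profile that enlarges some gradients can bring the exponent arbitrarily close to $4$ (Theorem 5.1). This answers Q3.

## 2. Related Work

**Clipping under moment assumptions.** For smooth nonconvex objectives, Clip-SGD attains the worst-case order $\varepsilon^{-(3p-2)/(p-1)}$ (Zhang et al., 2020; Nguyen et al., 2023). This is our exponent at the smallest possible index, $\tau=p+1$. Koloskova et al. (2023) and Nekrasova et al. (2026) prove lower bounds on clipping bias for worst-case noise. Liu (2025) uses directional moment bounds to improve the noise-dependent factors in convex optimization, with unchanged exponents.

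**Structured noises.** For smooth unconstrained objectives and symmetric noise with mass near the origin, a constant threshold gives order $\varepsilon^{-4}$ (Chen et al., 2020; Armacki et al., 2025). These works analyze the mean clipped gradient, as we do. Armacki et al. also reach this order for asymmetric noise when an exact gradient at one point is available. Puchkin et al. (2024) exploit structured densities through medians of several samples. We are not aware of earlier work relating the complexity exponent to higher angular moments.

**Weakly convex optimization.** Our descent inequality is that of Davis & Drusvyatskiy (2019). Clipping in this setting is studied by Mai & Johansson (2021) and Zhu et al. (2026), and Tyurin et al. (2026) give further bounds under a moment assumption. Our hard objectives are related in spirit to the nonsmooth counterexamples to sign descent of Karimireddy et al. (2019).

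**Bias cancellation.** Canceling the leading terms of a bias expansion is the classical idea behind Richardson extrapolation and the generalized jackknife (Schucany et al., 1971). Peng (2001) uses a power-law tail to correct an estimate of a mean. Section 5 applies these ideas to gradient rescaling.

## 3. Preliminary

**Notations.** We write $a\wedge b$ and $a\vee b$ for the minimum and maximum, $\Pi_{\mathcal X}$ for Euclidean projection, and $du$ for the uniform probability measure on the unit sphere $\mathbb S$. A function is *radial* if it depends only on the norm. The symbol $\mathbb E_t$ denotes expectation given the history before step $t$. Constants may depend on $d$, $\mu$, the rescaling rule, $\rho$, $G$, $\Delta$ and the expansion order $M$. They never depend on $\varepsilon,\delta,\eta,\lambda$ or $T$.

**Assumption 3.1.** The function $f:\mathbb R^d\to\mathbb R$ is $\rho$-weakly convex, and its subgradients on $\mathcal X$ have norm at most $G$. The selection $g(\cdot)$ is measurable. The initial point $x_1\in\mathcal X$ satisfies $f(x_1)-\inf_{\mathcal X}f\le\Delta$.

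**Moreau envelope.** Let

$$F(x)=\min_{y\in\mathcal X}\{f(y)+\rho\|y-x\|^2\},$$

and let $\widehat x$ be the minimizer. Then $\nabla F(x)=2\rho(x-\widehat x)$, and $\|\nabla F\|$ is our stationarity measure.

**Rescaling rules.** We consider the following method.

> **Algorithm 1** SGD with gradient rescaling
>
> **Input:** $x_1\in\mathcal X$, step size $\eta>0$, threshold $\lambda>0$, and maps $\Psi_t(y)=\psi_t(\|y\|)\,y/\|y\|$ with $\Psi_t(0)=0$.
>
> **for** $t=1,\dots,T$: set $h_t=\lambda\Psi_t(g_t/\lambda)$ and $x_{t+1}=\Pi_{\mathcal X}(x_t-\eta h_t)$.

A *profile* is a $C^\infty$ function $\psi:[0,\infty)\to\mathbb R$ that equals $r$ on $[0,1]$ and a constant $\kappa>0$ on $[2,\infty)$. It is *shrinking* if $\psi(r)\le r$ everywhere. We use three kinds of rule.

- **(H) Hard clipping:** $\psi_t(r)=r\wedge1$.
- **(J) Jittered clipping:** $\psi_t(r)=r\wedge\zeta_t$. The $\zeta_t$ are i.i.d., independent of the noise, and have a $C^\infty$ density supported in $[1,2]$. This is Clip-SGD with thresholds $\lambda\zeta_t$, and the support may be arbitrarily narrow.
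- **(P) A fixed profile:** $\psi_t=\psi$.

Write $\psi=\mathbb E\psi_t$ and $\Psi=\mathbb E\Psi_t$ in every case. For (J), $\psi$ is a shrinking profile. For (H), put $\kappa=1$. Each rule has a constant $K\ge1$ such that $\Psi_t$ is bounded by $K$ and is $K$-Lipschitz.

The complexity $\mathsf T(\varepsilon)$ is the least $T$ for which some $\eta,\lambda>0$ give

$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla F(x_t)\|\le\varepsilon\tag{3}$$

on every problem satisfying Assumption 3.1. Criterion (3) is the one used by Zhu et al. (2026).

Rule (H) is sensitive to the fine structure of $\mu$ near one sphere. For this rule only, we also need the following condition.

**Assumption 3.2.** For every $M>1$ there are finitely many exponents $s>1$ and finite signed measures $\nu_s$ on $\mathbb S$ with the following property. In polar coordinates, $\mu-\sum_s r^{-s-1}dr\,\nu_s(du)$ has total variation $o(R^{-M})$ outside the ball of radius $R$, as $R\to\infty$.

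## 4. Clip-SGD with Power-Law Noises

Define the mean update

$$m_\lambda(g)=\lambda\,\mathbb E\Psi\big((g+\xi)/\lambda\big).$$

The usual analysis bounds the entire bias $m_\lambda(g)-g$ by $\mathcal O(\lambda^{1-p})$. However, a small bias proportional to $g$ merely changes the step size. The orthogonal part is the harmful one. Near a kink or an active constraint, subgradients need not become small, so this part can push the iterates steadily uphill.

To isolate it, define for $s\in S$ and integers $k\ge1$

$$Q_{s,k}(g)=\frac1{k!}\int_{\mathbb S}\phi_s(u)\,\big(i\langle u,g\rangle\big)^k\,du.$$

This is a homogeneous polynomial of degree $k$. It is real because $\phi_s(-u)=\overline{\phi_s(u)}$.

**Lemma 4.1.** *Suppose that Assumption 1.1 holds, together with Assumption 3.2 for rule (H). For every $M>2$, uniformly over $\|g\|\le G$ as $\lambda\to\infty$,*

$$m_\lambda(g)=g-\sum_{\substack{s\in S,\ k\ge1\\ s+k\le M}}\gamma(s+k)\,\lambda^{2-s-k}\,\nabla Q_{s,k}(g)+o(\lambda^{2-M}).\tag{4}$$

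*Here, with a number $c_d(z)>0$ that depends only on $d$ and $z$,*

$$\gamma(z)=\frac{c_d(z)}{\Gamma(-z/2)}\int_1^\infty\big(r-\psi(r)\big)r^{-z}\,dr\qquad(z>2).\tag{5}$$

If $\psi(r)\le r$, the integral in (5) is positive, so $\gamma$ vanishes exactly at the even integers. Accordingly, call $(s,k)$ *active* if $Q_{s,k}$ is not radial and $s+k$ is not an even integer. The **anisotropy index** of the noise is

$$\tau=\min\{s+k:(s,k)\text{ is active}\}\in[p+1,\infty].$$

**Theorem 4.2.** *Suppose that Assumptions 1.1 and 3.1 hold. Use rule (J), rule (P) with a shrinking profile, or rule (H) under Assumption 3.2.*

*(a) Fix a finite $M\in[p+1,\tau]$. There are constants $C_1,C_2,c_1>0$ such that the following holds for all small $\varepsilon$ and all $\delta\in(0,1)$. If $\lambda=C_1\varepsilon^{-1/(M-2)}$, $\eta=c_1\varepsilon^2\lambda^{p-2}$ and*

$$T\ge C_2\,\varepsilon^{-4-\frac{2-p}{M-2}}\big(1+\varepsilon\log(1/\delta)\big),\tag{6}$$

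*then $\frac1T\sum_{t\le T}\|\nabla F(x_t)\|^2\le\varepsilon^2$ with probability at least $1-\delta$.*

*(b) If $\tau<\infty$, there is $G_0$, depending only on $\mu$ and the rule, such that for all $G\ge G_0$ and $\rho,\Delta>0$,*

$$\mathsf T(\varepsilon)=\Theta\Big(\varepsilon^{-4-\frac{2-p}{\tau-2}}\Big)\qquad(\varepsilon\to0).\tag{7}$$

*The lower bound uses only convex objectives. If an active pair with $k\ne2$ attains $\tau$, it also holds with $\mathcal X=\mathbb R^d$.*

The lower bound covers all $\eta,\lambda>0$, including small thresholds. In (6), confidence has no effect on the order until $\log(1/\delta)$ exceeds $1/\varepsilon$. When $\tau=\infty$, part (a) gives every exponent above $4$.

We next evaluate $\tau$. A centered atomless noise is *Pareto-tailed* if, for some nonzero finite measure $\nu$ on $\mathbb S$ and all large $r$,

$$\mathbb P\big(\|\xi\|>r,\ \xi/\|\xi\|\in A\big)=r^{-p}\nu(A)\qquad\text{for all Borel }A\subseteq\mathbb S.$$

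Such a noise satisfies Assumption 3.2. Let $\ell$ be the least $k\ge1$ for which

$$N_k(e)=\int\langle e,u\rangle^k\,\nu(du)$$

is not constant over $e\in\mathbb S$. If $\nu$ is uniform on a finite set, then $\ell-1$ is the strength of that set as a spherical design (Delsarte et al., 1977).

**Corollary 4.3.** *Let $p\in(1,2)$. Every Pareto-tailed noise satisfies Assumption 1.1 and has $\tau=p+\ell$. A noise with i.i.d. symmetric Pareto coordinates of index $p$ satisfies Assumption 1.1 and has $\tau=p+4$.*

The second noise is the Pareto noise in the experiments of Zhu et al. (2026). The table lists the exponents given by (7) for several Pareto tails. For comparison, their exponent $2p/(p-1)$ equals $12$ at $p=1.2$.

| Equally likely tail directions | $\ell$ | Exponent of $1/\varepsilon$ | At $p=1.2$ |
|---|---|---|---|
| One direction | 1 | $\frac{3p-2}{p-1}$ | 8 |
| Two opposite directions | 2 | $4+\frac{2-p}{p}$ | 4.67 |
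| Regular simplex | 3 | $4+\frac{2-p}{p+1}$ | 4.36 |
| Signed coordinate axes | 4 | $4+\frac{2-p}{p+2}$ | 4.25 |
| Icosahedron in $\mathbb R^3$ | 6 | $4+\frac{2-p}{p+4}$ | 4.15 |
| Regular $n$-gon in $\mathbb R^2$ | $n$ | $4+\frac{2-p}{p+n-2}$ | tends to 4 |

For a general noise, the leading tail does not determine $\tau$. This has a consequence for batching.

**Corollary 4.4.** *Let $d=2$, $p\in(1,2)\setminus\{3/2\}$ and $\ell\ge3$. Let $\mathbb P(\|\xi\|>r)=r^{-p}$ for $r\ge1$. Let the angle of $\xi$ be independent of its length, with density proportional to $2+\cos\ell\vartheta+\cos(\ell+1)\vartheta$. Apply rule (J), or any shrinking profile, to the average of $B$ independent samples. For each fixed $B$ and all sufficiently large $G$,*

$$\mathsf T(\varepsilon)=\begin{cases}\Theta\big(\varepsilon^{-4-\frac{2-p}{p+\ell-2}}\big),&B=1,\\[1mm]\Theta\big(\varepsilon^{-4-\frac{2-p}{2p-1}}\big),&B\ge2.\end{cases}$$

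The second exponent is strictly larger, although $\mathsf T$ counts iterations and does not charge for the additional samples. Informally, one outlier has a well-balanced direction, while the sum of two does not. Two outliers of size $\lambda$ share a batch with probability of order $\lambda^{-2p}$ and create a bias of order $\lambda^{1-2p}$.

## 5. Rescaling with Overshoot

Theorem 4.2 shows that changing the shape of a shrinking profile cannot improve the exponent. The obstruction is the positivity of the integral in (5). It disappears if the profile is allowed to overshoot, that is, to satisfy $\psi(r)>r$ for some $r$.

**Theorem 5.1.** *Fix $p\in(1,2)$, a locally finite set $S_0\subset[p,\infty)$ and a number $M\ge p+1$. There is a profile, depending only on $S_0$ and $M$, with the following property. For every noise satisfying Assumption 1.1 with tail index $p$ and $S\subseteq S_0$, rule (P) satisfies the conclusion of Theorem 4.2(a), whatever the value of $\tau$. In particular,*

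$$\mathsf T(\varepsilon)=\mathcal O\Big(\varepsilon^{-4-\frac{2-p}{M-2}}\Big).$$

Take $S_0=\{jp+l:j,l\in\mathbb Z_{\ge0}\}\cap[p,\infty)$. One profile then serves all stable, Student and Pareto-tailed noises of index $p$, as well as their sums and mixtures. It uses one sample per step and needs neither symmetry nor an exact gradient. For a Pareto tail in one direction with $p=1.2$, it lowers the exponent from $8$ to any prescribed number above $4$. This is consistent with the lower bound of Zhang et al. (2020), which allows arbitrary noise subject to a moment bound.

## 6. Conclusion

The complexity of tuned Clip-SGD under power-law noise is governed by two numbers. The tail index sets the variance of the clipped gradient, and the anisotropy index sets how large the threshold must be. Batching can lower the second number, while an overshooting profile can cancel its effect to any fixed order.

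Our lower bounds concern Algorithm 1 with constant parameters. They do not cover arbitrary schedules or other algorithms. We assume additive i.i.d. noise, the constants depend on the dimension, and Theorem 5.1 requires exact knowledge of the tail exponents.

## A. Useful Lemmas

We use two classical identities (see Kwaśnicki, 2017, and Sato, 1999, Section 14). For $0<z<2$,

$$\|x\|^z=A_d(z)\int_{\mathbb R^d}\frac{1-\cos\langle\omega,x\rangle}{\|\omega\|^{d+z}}\,d\omega,\qquad A_d(z)=-\frac{2^z\,\Gamma(\frac{d+z}2)}{\pi^{d/2}\,\Gamma(-z/2)}.\tag{8}$$

For $1<p<2$ and real $t$, with the principal branch,

$$\int_0^\infty(e^{irt}-1-irt)\,r^{-p-1}dr=\Gamma(-p)(-it)^p.\tag{9}$$

**Lemma A.1.** *Under Assumption 1.1, $\mathbb E\xi=0$ and $\mathbb P(\|\xi\|>r)\le Cr^{-p}$. Consequently, $\mathbb E_t\|h_t\|^2=\mathcal O(\lambda^{2-p})$ for $\lambda\ge1$. Moreover, if $\xi'$ is an independent copy of $\xi$, there are $c,r_0>0$, depending only on $\mu$, such that*

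$$U(r):=\mathbb E\big[\|\xi-\xi'\|^2\,\mathbb 1_{\|\xi\|\vee\|\xi'\|\le r}\big]\ge c\,r^{2-p}\qquad(r\ge r_0).$$

*Proof.* By (2), $|1-\widehat\mu(\omega)|=\mathcal O(\|\omega\|^p)$. Apply the truncation inequality

$$\mathbb P(|Y|>2/a)\le a^{-1}\int_{-a}^a(1-\mathbb Ee^{itY})\,dt$$

to each coordinate to obtain the tail bound. Thus $\xi$ is integrable, and $\nabla\widehat\mu(0)=0$ gives $\mathbb E\xi=0$. The second-moment bound follows from $\|h_t\|\le K((G+\|\xi_t\|)\wedge\lambda)$ by integrating the tail.

Choose $e\in\mathbb S$ with $\operatorname{Re}\phi_p(e)\ne0$. Since $|\widehat\mu|\le1$, this real part is negative. Hence, for some $c'>0$ and all small $\theta>0$,

$$c'\theta^p\le1-|\widehat\mu(\theta e)|^2=\mathbb E\big[1-\cos(\theta\langle e,\xi-\xi'\rangle)\big]\le\tfrac12\theta^2U(r)+4Cr^{-p}.$$

Take $\theta=(8C/c')^{1/p}/r$. ∎

**Lemma A.2.** *Under Assumption 3.1, suppose that $\|h_t\|\le\Lambda$, $\mathbb E_t\|h_t\|^2\le V$, and $\|\mathbb E_th_t-a_tg(x_t)\|\le\beta$ for some $a_t\ge1/2$. Then, with probability at least $1-\delta$,*

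$$\frac1{16T}\sum_{t=1}^T\|\nabla F(x_t)\|^2\le\frac{\Delta}{\eta T}+2\beta^2+2\rho\eta V+\frac{(4G\Lambda+16V+\rho\eta\Lambda^2)\log(2/\delta)}T.\tag{10}$$

*Also, $\|\nabla F\|\le2G$ on $\mathcal X$.*

*Proof.* Put $D_t=\nabla F(x_t)$. Strong convexity of the proximal problem gives $f(x_t)\ge f(\widehat x_t)+\frac{3\rho}2\|x_t-\widehat x_t\|^2$. Weak convexity then gives $\langle g(x_t),x_t-\widehat x_t\rangle\ge\rho\|x_t-\widehat x_t\|^2$. Thus $\langle g(x_t),D_t\rangle\ge\frac12\|D_t\|^2$. This implies $\|D_t\|\le2G$ and

$$\langle D_t,\mathbb E_th_t\rangle\ge\tfrac14\|D_t\|^2-\beta\|D_t\|\ge\tfrac18\|D_t\|^2-2\beta^2.$$

Using $\widehat x_t$ in the definition of $F(x_{t+1})$, and nonexpansiveness of projection, we get

$$F(x_{t+1})\le F(x_t)-\eta\langle D_t,h_t\rangle+\rho\eta^2\|h_t\|^2.$$

Let $X_t=\langle D_t,\mathbb E_th_t-h_t\rangle$. Since $\inf_{\mathcal X}f\le F\le f$ on $\mathcal X$, summation gives

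$$\tfrac18\sum\|D_t\|^2\le\Delta/\eta+2T\beta^2+\sum X_t+\rho\eta\sum\|h_t\|^2.\tag{11}$$

We have $\mathbb E_tX_t=0$, $|X_t|\le4G\Lambda$ and $\mathbb E_tX_t^2\le V\|D_t\|^2$. Set $\theta=(4G\Lambda+16V)^{-1}$. By $e^x\le1+x+x^2$ on $[-1,1]$, both

$$\exp\Big(\theta\sum X_t-\theta^2V\sum\|D_t\|^2\Big)\quad\text{and}\quad\exp\Big(\Lambda^{-2}\sum(\|h_t\|^2-2V)\Big)$$

have mean at most one. By Markov's inequality, with probability at least $1-\delta$,

$$\sum X_t\le\tfrac1{16}\sum\|D_t\|^2+\theta^{-1}\log\tfrac2\delta,\qquad\sum\|h_t\|^2\le2TV+\Lambda^2\log\tfrac2\delta.$$

Substitute these bounds into (11). ∎

## B. Missing Proofs

### B.1. Proof of Lemma 4.1

We first treat (J) and (P), for which $\psi$ is a profile.

**Fourier representation.** Let $H(x)=\int_0^{\|x\|}\psi(r)\,dr$, so that $\nabla H=\Psi$. Write

$$H(x)=\kappa\|x\|+H_0(x)-H_0(0),$$

where $H_0$ is continuous, radial and compactly supported. Define the radial function

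$$w(\omega)=\kappa A_d(1)\|\omega\|^{-d-1}-(2\pi)^{-d}\widehat H_0(\omega).$$

Away from the origin, the distributional Fourier transform of $H$ is $-(2\pi)^dw$. The function $H$ is smooth, and its derivatives of order greater than $d+1$ are integrable. Hence $w$ decays faster than any power at infinity. It follows that $\widehat H_0$ is integrable and that $\int\|\omega\|^z|w|<\infty$ for all $z>1$. Fourier inversion and (8) give

$$H(x)=\int(1-\cos\langle\omega,x\rangle)\,w(\omega)\,d\omega,\qquad\Psi(x)=\int\omega\sin\langle\omega,x\rangle\,w(\omega)\,d\omega.\tag{12}$$

The last integrand is bounded by $\|x\|\|\omega\|^2|w|$, and $\mathbb E\|\xi\|<\infty$. By Fubini's theorem,

$$m_\lambda(g)=\lambda\int\omega\,\operatorname{Im}\chi_g(\omega/\lambda)\,w(\omega)\,d\omega,\qquad\chi_g(\omega):=e^{i\langle\omega,g\rangle}\widehat\mu(\omega).\tag{13}$$

**Expansion.** Put $\phi_0=1$. By (2),

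$$\chi_g(\omega)=\sum_{\substack{s\in S\cup\{0\},\ k\ge1\\s+k\le M}}\phi_s(\omega)\frac{(i\langle\omega,g\rangle)^{k-1}}{(k-1)!}+\|\omega\|^{M-1}E_g(\omega).$$

Here $\sup_{\|g\|\le G}|E_g(\omega)|$ is bounded on $\mathbb R^d\setminus\{0\}$ and tends to zero at the origin. By dominated convergence, the remainder contributes $o(\lambda^{2-M})$ to (13).

The term $(s,k)=(0,1)$ is real and contributes nothing. For the others, use

$$\omega\operatorname{Im}\Big[\phi_s(\omega)\frac{(i\langle\omega,g\rangle)^{k-1}}{(k-1)!}\Big]=-\nabla_g\operatorname{Re}\Big[\phi_s(\omega)\frac{(i\langle\omega,g\rangle)^k}{k!}\Big].$$

In polar coordinates, the term $(s,k)$ therefore contributes $-\gamma(s+k)\lambda^{2-s-k}\nabla Q_{s,k}(g)$, where

$$\gamma(z):=\int\|\omega\|^zw(\omega)\,d\omega.$$

The terms with $s=0$ are exactly those obtained for zero noise. In that case $m_\lambda(g)=g$ for $\lambda\ge G$, so they sum to $g+o(\lambda^{2-M})$. This proves (4).

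**The coefficients.** The function $\gamma$ is holomorphic on $\operatorname{Re}z>1$. For $1<z<2$, equations (8) and (12), followed by integration by parts, give

$$\gamma(z)=A_d(z)\int\frac{H(x)}{\|x\|^{d+z}}\,dx=\frac{A_d(z)|\mathbb S|}{z}\Big(\frac1{2-z}+\int_1^\infty\psi(r)r^{-z}dr\Big),$$

where $|\mathbb S|$ is the surface area. The identity between the outer expressions extends analytically to $z>2$. There, $1/(2-z)=-\int_1^\infty r^{1-z}dr$. Inserting the formula for $A_d$ proves (5).

**Hard clipping.** For (H), the identity $\mathbb E\xi=0$ gives

$$g-m_\lambda(g)=\mathbb E\big[(1-\lambda/\|g+\xi\|)_+\,(g+\xi)\big].$$

If $\lambda\ge2G$, the integrand has norm at most $\|\xi\|\mathbb 1_{\|\xi\|>\lambda/2}$. The remainder in Assumption 3.2 thus contributes $o(\lambda^{1-M})$. The term with exponent $s$ contributes $\lambda^{1-s}W_s(g/\lambda)$, where

$$W_s(y)=\int\nu_s(du)\int_{r(y,u)}^\infty\big(1-\|y+ru\|^{-1}\big)(y+ru)\,r^{-s-1}dr$$

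and $r(y,u)=\sqrt{1-\|y\|^2+\langle y,u\rangle^2}-\langle y,u\rangle$.

For $\|y\|\le1/2$, this lower limit is smooth and at least $1/2$. Also, $x-x/\|x\|$ has bounded derivatives of every positive order on $\|x\|\ge1$. Thus $W_s$ is smooth, and Taylor's theorem gives a finite expansion

$$m_\lambda(g)=g+\sum_{2<z\le M}\lambda^{2-z}P_z(g)+o(\lambda^{2-M})$$

with polynomial coefficients $P_z$.

Replace $\lambda$ by $\lambda\zeta$ and average over $\zeta$. This produces the mean update of (J) and multiplies $P_z$ by $\mathbb E\zeta^{2-z}$. The same factor appears in (5), since

$$\int_1^\infty\mathbb E(r-\zeta)_+\,r^{-z}dr=\mathbb E\zeta^{2-z}\int_1^\infty(r-1)r^{-z}dr.$$

Comparing coefficients with the expansion already proved for (J) establishes the lemma for (H). ∎

### B.2. Proof of Theorem 4.2(a)

Every pair with $s+k<M$ is inactive. Hence either $\gamma(s+k)=0$, or $Q_{s,k}$ is a radial polynomial, whose gradient is a polynomial scalar multiple of $g$. Lemma 4.1 gives

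$$m_\lambda(g)=a_\lambda(g)g+\mathcal O(\lambda^{2-M}),\qquad a_\lambda\to1,\tag{14}$$

uniformly over $\|g\|\le G$.

Apply Lemma A.2 with $\Lambda=K\lambda$, $V=\mathcal O(\lambda^{2-p})$ and $\beta=\mathcal O(\lambda^{2-M})$. Taking $C_1$ large and $c_1$ small makes $2\beta^2+2\rho\eta V\le\varepsilon^2/32$. Since $M\ge p+1$, we have $\lambda^{p-1}=\mathcal O(1/\varepsilon)$. Therefore

$$4G\Lambda+16V+\rho\eta\Lambda^2=\mathcal O(\lambda)=\mathcal O(\lambda^{2-p}/\varepsilon).$$

Under (6), with $C_2$ large, the remaining terms of (10) sum to at most $\varepsilon^2/32$. This proves (a).

Using accuracy $\varepsilon/2$, failure probability $\varepsilon/(4G)$ and the bound $\|\nabla F\|\le2G$ also gives (3). With $M=\tau$, this is the upper bound in (7). ∎

### B.3. Proof of the lower bound in Theorem 4.2(b)

Suppose that $(\eta,\lambda,T)$ satisfies (3) on every problem, with $\varepsilon$ small. Put $b=100\varepsilon$ and $R=b/(2\rho)$.

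A *test problem of slope $a$* has $f$ convex, $0\in\mathcal X$, $f(0)=0$ and $f(x)\ge a\|x\|$ on $\mathcal X$. It satisfies

$$\|\nabla F(x)\|\ge a\wedge2\rho\|x\|.\tag{15}$$

This is immediate if $\widehat x=0$. Otherwise, optimality of $\widehat x$ and convexity give $\langle\nabla F(x),\widehat x\rangle\ge f(\widehat x)\ge a\|\widehat x\|$.

On every test problem of slope $b$ that satisfies Assumption 3.1, (3) and (15) imply

$$\sum_{t\le T}\mathbb P(\|x_t\|>R)\le T/100.\tag{16}$$

By averaging, for every $1\le n\le T/2$ there is $t\le T-n$ with

$$\mathbb P(\|x_{t+n}-x_t\|\le2R)\ge24/25.\tag{17}$$

A *valley* is the test problem on $\mathbb R^d$ given by

$$f(x)=\max\{\alpha_+\langle e,x\rangle,\ \alpha_-\langle e,x\rangle\}+a\|x\|,\qquad e\in\mathbb S,\quad\alpha_-<0<\alpha_+.$$

We select its subgradients so that each lies within distance $a$ of $\alpha_+e$ or $\alpha_-e$.

**Step 1: An uphill drift for large thresholds.** We claim that there are $c_0>0$ and $\lambda_0\ge r_0\vee1$, independent of $G$, with the following property. If $\lambda\ge\lambda_0$ and $b\le c_0\lambda^{2-\tau}$, then some $2$-Lipschitz test problem of slope $b$ and some $L\in\mathbb S$ satisfy

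$$-\langle L,m_\lambda(g(x))\rangle\ge b\quad(x\in\mathcal X),\qquad\langle L,\Pi_{\mathcal X}y\rangle=\langle L,y\rangle\quad(y\in\mathbb R^d).\tag{18}$$

By Lemma 4.1, on the unit ball,

$$m_\lambda(g)=a_\lambda(g)g-\lambda^{2-\tau}\nabla Q(g)+o(\lambda^{2-\tau}),\qquad Q=\gamma(\tau)\sum_{s+k=\tau}Q_{s,k}.$$

The summands have distinct degrees, one of them is not radial, and $\gamma(\tau)\ne0$. Choose orthonormal $e,v$ such that this summand has a nonzero derivative at $e$ in direction $v$. If its degree is $k$, the polynomial

$$q(\alpha)=\langle\nabla Q(\alpha e),v\rangle$$

has a nonzero coefficient of $\alpha^{k-1}$.

Choose $\alpha\in(0,1]$ and the sign of $v$ so that $q(\alpha)>0$. Take

$$\mathcal X=\{x:\langle e,x\rangle\ge0\},\qquad f(x)=\alpha\langle e,x\rangle+b\|x\|,\qquad L=v.$$

Since $m_\lambda$ is $K$-Lipschitz, the drift in (18) is at least $\frac12q(\alpha)\lambda^{2-\tau}-Kb$ for large $\lambda$. This proves the claim.

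If $k\ne2$, we can use a valley instead. The function $q(\alpha)/\alpha$ is then nonconstant, so it takes different values at $\alpha_-=-1$ and at some $\alpha_+\in(0,1]$. The $(e,v)$-coordinates of $m_\lambda(\alpha_\pm e)$ are

$$\big(\alpha_\pm+o(1),\ -\lambda^{2-\tau}(q(\alpha_\pm)+o(1))\big).$$

These two planar vectors are bounded, and their determinant has absolute value $\Theta(\lambda^{2-\tau})$. Hence the segment joining $m_\lambda(\alpha_+e)$ and $m_\lambda(\alpha_-e)$ is at distance $\Omega(\lambda^{2-\tau})$ from zero. Let $-L$ point toward its nearest point. The Lipschitz bound again gives (18).

**Step 2: Thresholds $\lambda\le\lambda_0$ fail.** Define the bounded kernels

$$J_\lambda(x)=\Psi(x/\lambda)\quad(\lambda>0),\qquad J_0(x)=\kappa x/\|x\|,$$

and put $\overline m_\lambda(g)=\mathbb EJ_\lambda(g+\xi)$. Since $\mu$ has no atoms, this field is jointly continuous on $[0,\infty)\times\mathbb R^d$. For each $\lambda$ it is the gradient of a function of $g$, and for $\lambda>0$ it equals $m_\lambda/\lambda$.

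We show that for each $\lambda\ge0$ some $g\ne0$ has $\overline m_\lambda(g)\notin\mathbb Rg$. Otherwise the potential is constant on spheres, so $\overline m_\lambda$ commutes with every orthogonal map $O$. It follows that $J_\lambda*\sigma=0$, where $\sigma$ is the difference of the laws of $-\xi$ and $-O\xi$.

Let $J$ be the first coordinate of $J_\lambda$. It differs from $\kappa x^{(1)}/\|x\|$ by a bounded, compactly supported function. Away from zero, $\widehat J$ is therefore a nonzero multiple of $\omega^{(1)}\|\omega\|^{-d-1}$ plus an entire function. It is real analytic and unbounded near zero, so it is nonzero on a dense set.

If $\widehat\varphi\in C_c^\infty(\mathbb R^d\setminus\{0\})$, then $\varphi*J$ is a Schwartz function and $(\varphi*J)*\sigma=0$. Thus $\widehat\varphi\,\widehat J\,\widehat\sigma=0$, and continuity gives $\widehat\sigma=0$. So $\mu$ is orthogonally invariant and every $Q_{s,k}$ is radial. This contradicts $\tau<\infty$.

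Write the resulting $g$ as $\alpha_+e$ with $\alpha_+>0$. As $\alpha_-\to-\infty$, we have $\overline m_\lambda(\alpha_-e)\to-\kappa e$. For some $\alpha_-<0$, the segment joining the two points $\overline m_\lambda(\alpha_\pm e)$ therefore misses zero and is strictly separated from it.

By joint continuity and compactness of $[0,\lambda_0]$, there are $a\in(0,1]$ and $G_0\ge2$ with the following property. For every $\lambda\in(0,\lambda_0]$, some $G_0$-Lipschitz valley of slope $a$ and some $L\in\mathbb S$ satisfy

$$-\langle L,m_\lambda(g(x))\rangle\ge a\lambda\qquad\text{for all }x.$$

Start at $x_1=\Delta L/G_0$ and put $Z_t=\langle L,x_t-x_1\rangle$. Then $\mathbb EZ_t\ge a\eta\lambda(t-1)$, while $Z_t\le K\eta\lambda(t-1)$. Hence $\mathbb P(Z_t\ge0)\ge a/K$. By (15),

$$\mathbb E\|\nabla F(x_t)\|\ge(a/K)\,(a\wedge2\rho\Delta/G_0)\qquad\text{for all }t.$$

This contradicts (3) for small $\varepsilon$. From now on, $\lambda>\lambda_0$.

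**Step 3: The total step length is large.** On $f=G\|x\|$ with $\|x_1\|=\Delta/G$, the first term of (3) alone shows that $T=\Omega(1/\varepsilon)$.

Next, run the method on $f=b\|x\|$ from two opposite points of norm $\Delta/b$, using the same randomness. Their distance decreases by at most $2Kb\eta$ per step. By (16), at some time both runs lie in the ball of radius $R$ with positive probability. Thus $2\Delta/b-2Kb\eta T\le2R$. For small $\varepsilon$, this gives

$$\eta T\ge\frac{\Delta}{2Kb^2}.\tag{19}$$

**Step 4: The step size is small.** Let $n=n_0\vee\lceil1/(\rho\eta)\rceil$, where the integer constant $n_0$ is chosen below. Step 3 gives $n\le T/2$ for small $\varepsilon$.

Use $f=b\|x\|$ and $x_1=0$. The vectors $Y_j=\lambda\Psi_j(\xi_j/\lambda)$ are i.i.d. and satisfy $\|h_j-Y_j\|\le Kb$. Since $2R/\eta\le nb$, (17) yields

$$\mathbb P(\|Y_1+\dots+Y_n\|\le r)\ge24/25,\qquad r:=r_0\vee2Knb.$$

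Let $\varphi$ be the characteristic function of any coordinate of $Y_1$, evaluated at $1/(2r)$. Then

$$|\varphi|^n\ge\tfrac{24}{25}\cos\tfrac12-\tfrac1{25}>e^{-1/2},$$

so $1-|\varphi|^2\le1/n$.

Now $1-|\varphi|^2$ is the mean of $1-\cos$ applied to the same coordinate of $(Y_1-Y_2)/(2r)$. Restrict this mean to the event $\|\xi_1\|\vee\|\xi_2\|\le\lambda\wedge r$, on which $Y_1=\xi_1$ and $Y_2=\xi_2$. Use $1-\cos x\ge x^2/3$ on $[-1,1]$ and sum over the coordinates. Lemma A.1 gives

$$c\,(\lambda\wedge r)^{2-p}\le U(\lambda\wedge r)\le12d\,r^2/n.\tag{20}$$

Choose $n_0>12d\,r_0^p/c$, which excludes $r=r_0$. Then $r=2Knb>r_0$. For small $\varepsilon$ this forces $n>n_0$, so $n\le2/(\rho\eta)$. By (19), $T=\Omega(n/b^2)$.

If $r\le\lambda$, then (20) gives $n=\Omega(b^{-p/(p-1)})$, and hence

$$T=\Omega\big(b^{-4-(2-p)/(p-1)}\big).$$

This proves the lower bound because $\tau\ge p+1$. In the remaining case $r>\lambda$, (20) gives

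$$\eta\lambda^{2-p}=\mathcal O(b^2).\tag{21}$$

**Step 5: The threshold is large.** Assume (21), and suppose that $b\le c_0\lambda^{2-\tau}$. Run the problem of Step 1 from zero, and now take $n=\lfloor T/2\rfloor$.

By (18), for every $t$ the displacement $\langle L,x_{t+n}-x_t\rangle$ is at least $\eta nb$ plus a sum of martingale differences. By Lemma A.1 and (21), this sum has variance

$$\mathcal O(\eta^2n\lambda^{2-p})=\mathcal O(b^2\eta n).$$

By (19), $\eta n\to\infty$ as $\varepsilon\to0$. Since $2R=b/\rho$, Chebyshev's inequality gives

$$\mathbb P(\|x_{t+n}-x_t\|\le2R)=\mathcal O\Big(\frac{\eta n}{(\eta n-1/\rho)^2}\Big)\to0.$$

This contradicts (17). Therefore $\lambda>(c_0/b)^{1/(\tau-2)}$. Combining this with (19) and (21), we obtain

$$T=\Omega(b^{-4}\lambda^{2-p})=\Omega\Big(\varepsilon^{-4-\frac{2-p}{\tau-2}}\Big).$$

A constraint was used only in Step 1, where a valley can replace it when $k\ne2$. ∎

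### B.4. Proof of Corollary 4.3

Since the noise is centered,

$$\widehat\mu(\omega)=1+\int\big(e^{i\langle\omega,x\rangle}-1-i\langle\omega,x\rangle\big)\mu(dx).$$

The measures $\mu$ and $p\,r^{-p-1}dr\,\nu(du)$ agree outside a ball, and both integrate $\|x\|^2$ inside it. By (9),

$$\widehat\mu=\mathcal E+\phi_p,\qquad\phi_p(\omega)=p\,\Gamma(-p)\int(-i\langle\omega,u\rangle)^p\,\nu(du),\tag{22}$$

where $\mathcal E$ is entire and $\mathcal E(\omega)=1+\mathcal O(\|\omega\|^2)$. Since $\cos(\pi p/2)\ne0$, Assumption 1.1 holds.

A polynomial term $\phi_s$ never produces an active pair. If $s+k$ is even, the pair is excluded by definition. If $s+k$ is odd, the integrand defining $Q_{s,k}$ is odd. It remains to examine $Q_{p,k}$.

By homogeneity, replacing the spherical integral by a standard Gaussian expectation changes $Q_{p,k}$ only by a positive factor. Let $h(x)=(-ix)^p$, and let $X,Y$ be independent standard normal variables. For $e\in\mathbb S$, $Q_{p,k}(e)$ is then a fixed nonzero multiple of $\int P_k(\langle e,u\rangle)\,\nu(du)$, where

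$$P_k(t)=\mathbb E\big[h(X)\,(tX+\sqrt{1-t^2}\,Y)^k\big].$$

This is a polynomial of degree at most $k$. Its coefficient of $t^k$ is $I_k=\mathbb E[h(X)\mathrm{He}_k(X)]$, where $\mathrm{He}_k(x)=\mathbb E(x+iY)^k$ is the Hermite polynomial.

Gaussian integration by parts, the recurrence $\mathrm{He}_{k+1}=x\mathrm{He}_k-k\mathrm{He}_{k-1}$ and the identity $xh'=ph$ give

$$I_{k+2}=\mathbb E[h'(X)\mathrm{He}_{k+1}(X)]=(p-k)I_k.$$

Both $I_0=\cos(\pi p/2)\,\mathbb E|X|^p$ and $I_1=-i\sin(\pi p/2)\,\mathbb E|X|^{p+1}$ are nonzero. Hence every $I_k$ is nonzero.

On $\mathbb S$, the polynomial $Q_{p,k}$ is therefore a nonzero multiple of $N_k$ plus a linear combination of $N_0,\dots,N_{k-1}$. It first fails to be radial at $k=\ell$. Since $p+\ell$ is not an integer, $\tau=p+\ell$.

For i.i.d. symmetric Pareto coordinates, $\widehat\mu$ is a product of one-dimensional expressions of the form (22), so Assumption 1.1 holds. Invariance under signed permutations makes every $Q_{s,k}$ zero for odd $k$ and radial for $k=2$. Thus $\tau\ge p+4$. The leading term $\phi_p$ is given by (22) with $\nu$ uniform on the signed coordinate vectors. For this measure $\ell=4$, so $(p,4)$ is active. ∎

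### B.5. Proof of Corollary 4.4

The noise is centered, and its first nonconstant angular moment has order $\ell$. The case $B=1$ follows from Corollary 4.3 and Theorem 4.2.

On the circle, (22) expresses $\phi_p$ as the convolution of $\nu$ with a fixed even function. Every Fourier coefficient of that function of order $k\ge1$ is nonzero. Otherwise the angular density $1+\cos k\vartheta$ would give a radial $\phi_p$, contrary to B.4. For the present noise, therefore,

$$\phi_p(\vartheta)=\beta_0+\beta_\ell\cos\ell\vartheta+\beta_{\ell+1}\cos(\ell+1)\vartheta,\qquad\beta_\ell\beta_{\ell+1}\ne0.$$

Rescaling the noise does not change $\tau$, so consider the sum of $B\ge2$ samples. Its characteristic function is $(\mathcal E+\phi_p)^B$. Since $p+2>2p$, its terms of degree at most $2p$ are polynomials, $B\phi_p$ and $\binom B2\phi_p^2$.

The only possible active pairs with $s+k\le2p+1$ are thus $(p,1)$, $(p,2)$ and $(2p,1)$. The first two are inactive because $\ell\ge3$. The first Fourier mode of $\phi_p^2$ is $\beta_\ell\beta_{\ell+1}\cos\vartheta$, so $Q_{2p,1}$ is a nonzero linear form. Finally, $2p+1$ is not an integer because $p\ne3/2$. Hence $\tau=2p+1$, and Theorem 4.2 applies. ∎

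### B.6. Proof of Theorem 5.1

The set

$$\mathcal Z=\{s+k:s\in S_0,\ k\ge1,\ s+k\le M\}\subset(2,\infty)$$

is finite. The functions $r^{-z}$, $z\in\mathcal Z$, are linearly independent on $(1,2)$. Consequently, the map

$$\varphi\mapsto\Big(\int_1^2\varphi(r)r^{-z}dr\Big)_{z\in\mathcal Z}$$

from $C_c^\infty(1,2)$ to $\mathbb R^{\mathcal Z}$ is onto.

Fix any profile $\psi_0$, and choose $\varphi$ such that

$$\int_1^2\varphi(r)r^{-z}dr=\int_1^\infty\big(r-\psi_0(r)\big)r^{-z}dr\qquad(z\in\mathcal Z).$$

Then $\psi=\psi_0+\varphi$ is a profile, and (5) gives $\gamma(z)=0$ for every $z\in\mathcal Z$. By Lemma 4.1, $m_\lambda(g)=g+o(\lambda^{2-M})$ uniformly over $\|g\|\le G$. Thus (14) holds with $a_\lambda=1$. The rest of B.2 uses only (14), Lemma A.1 and Lemma A.2, so it applies unchanged. ∎
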